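# The Instability Window: When Repetition Makes the Recurrent State of Gated DeltaNet-2 Explode

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent state of Gated DeltaNet-2 (GDN-2) is known to explode on suitably aligned token sequences. We ask what happens when nothing is aligned: a passage of $n$ tokens is drawn with independent random keys and gates, and is then repeated. We determine the exact growth rate as $n$ and the key dimension $d$ tend to infinity in proportion. Each channel may have its own key variance, erase gate distribution and decay rate. For identical undecayed channels whose erase gates have mean $\beta$ and variance $\sigma^2>0$, the rate is positive exactly when

$$
\frac{\beta^2}{\beta^2+\sigma^2}<\frac nd<\frac{\beta^2+\sigma^2}{\beta^2}\cdot\frac{\operatorname{artanh}\omega}{\omega},
\qquad \omega=\frac{\sigma^2}{\beta(2-\beta)}.
$$

Explosion is therefore typical when the passage is about as long as the memory is wide. We also derive a channel-wise decay floor that removes this instability at every ratio $n/d$ and is optimal for identical channels. For isotropic keys, a log-decay of $1/(2d)$ per token suffices, whereas making every step non-expansive by decay requires a constant.

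## 1 Introduction

> *"Dripping water hollows out stone."* — Ovid

Delta-rule models compress a long context into a fixed-size matrix and edit it once per token. GDN-2 (Hatamizadeh et al., 2026) controls this edit with a channel-wise erase gate, which makes its erase operator asymmetric. Zhang et al. (2026) showed that the asymmetry can amplify the recurrent state, and traced a training failure to it. Their remedy, KDA+, restores symmetry. Other remedies strengthen the decay or shrink the gate until every transition is non-expansive.

The existing theory shows that explosion is possible, through two transitions chosen to be transposes of each other. It does not say how common explosion is, or which inputs trigger it. The norm of a single step cannot settle this. A typical erase operator has norm above one, yet a stream of fresh random tokens contracts the state in mean square.

We show that **repetition alone is enough, provided the repeated passage has a length comparable to the key dimension**. On its first reading, a random passage contracts every fixed state in mean square. On later readings each token meets the traces of its own earlier edits. Whether this feedback grows is decided by a sharp phase transition.

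Our contributions are as follows.

- *An exact growth rate.* Theorem 3.1 reduces the growth rate of a heterogeneous GDN-2 head with input-dependent channel-wise decay to one scalar fixed-point equation and one inequality.
- *A closed-form instability window.* For identical channels, Corollary 3.2 gives both endpoints of the window and the peak rate. Without decay, any fixed positive gate variance causes explosion at $n=d$.
- *A decay floor of order $1/d$.* Proposition 4.1 gives a condition on each channel that guarantees a bounded state at every ratio $n/d$.

To our knowledge, this is the first exact determination of when GDN-2 explodes on typical inputs from a random model.

## 2 Preliminary

We study one head with key dimension $d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius.

### 2.1 Gated DeltaNet-2

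Token $t$ has a unit key $k_t$, an erase gate $b_t\in[0,1]^d$, a diagonal decay $D_t$ with entries in $(0,1]$, and a gated value $z_t$. With $a_t=b_t\odot k_t$ and $S_0=0$, the recurrence is

$$
S_t=M_tS_{t-1}+k_tz_t^\top,\qquad M_t=A_tD_t,\qquad A_t=I-k_ta_t^\top. \tag{1}
$$

Suppose that the input repeats with period $n$, and let $\Phi=M_n\cdots M_1$.

**Proposition 2.1 (Growth under repetition).** *If $\rho(\Phi)<1$, the state is bounded. If $\rho(\Phi)>1$, then $\|S_{rn}\|_F^{1/r}\to\rho(\Phi)$ as $r\to\infty$, for Lebesgue-almost every $(z_1,\dots,z_n)$.*

*Proof.* We have $S_{rn}=(I+\Phi+\dots+\Phi^{r-1})S_n$. This gives the first claim and the upper bound in the second.

Let $y^\top$ be a left eigenvector for an eigenvalue of modulus $\rho(\Phi)>1$. If $y^\top M_n\cdots M_{t+1}k_t=0$ for every $t$, then $y^\top\Phi=y^\top D_n\cdots D_1$, whose norm is at most $\|y\|$. This is impossible. Hence $y^\top S_n\ne0$ for almost all values, and $y^\top S_{rn}$ grows at the stated rate. ∎

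### 2.2 Repeated Random Passages

Fix $L\ge1$ and $\delta_0\ge0$, and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The triples $(k_t,b_t,D_t)$, $1\le t\le n$, are independent and identically distributed. Their three components are independent and satisfy the following conditions.

- **Keys.** $k_t=\Sigma^{1/2}\xi_t/\|\Sigma^{1/2}\xi_t\|$, where $\xi_t$ is standard Gaussian and $\Sigma$ is diagonal with entries in $[1/L,L]$. Put $\kappa_j=d\,\mathbb Ek_{t,j}^2\in[L^{-2},L^2]$.
- **Erase gates.** The entries of $b_t$ are independent, with means $\beta_j$ and variances $\sigma_j^2\ge1/L$. Put $s_j^2=\beta_j^2+\sigma_j^2$, so that $s_j^2\le\beta_j$.
- **Decay.** $D_t=\exp(-\Delta_t/d)$, where $\Delta_t$ is a random diagonal matrix with entries in $[0,L]$ and means $\delta_j\ge\delta_0$.

We assume that the empirical law of $(\kappa_j,\beta_j,\sigma_j,\delta_j)$ converges weakly, and write $\langle\cdot\rangle$ for the average under its limit. The mean erase strength is $\mu=\langle\kappa\beta\rangle\le1$.

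The signs of the key coordinates are symmetric, so

$$
\mathbb E\,k_tk_t^\top=\frac{\operatorname{Diag}(\kappa_j)}d,\qquad
\mathbb E\,k_ta_t^\top=\frac{\operatorname{Diag}(\kappa_j\beta_j)}d,\qquad
\mathbb E\,a_ta_t^\top=\frac{\operatorname{Diag}(\kappa_js_j^2)}d. \tag{2}
$$

In particular, every fixed $y\ne0$ satisfies

$$
\mathbb E\|A_ty\|^2=\sum_j\Big(1-\frac{\kappa_j(2\beta_j-s_j^2)}d\Big)y_j^2<\|y\|^2.
$$

A stream of fresh tokens is thus mean-square stable even without decay.

## 3 Understanding Instability under Repetition

### 3.1 The Exact Growth Rate

Let $\lambda$ be a complex trial growth rate in the half-plane $\mathbb H=\{\operatorname{Re}\lambda>-\delta_0\}$. Define $c=c(\lambda)$ by

$$
\frac1c=1+\Big\langle\frac{\kappa\beta\,q}{1-q}\Big\rangle,\qquad q=e^{-\alpha x},\qquad x=\lambda+\delta+\kappa\beta c. \tag{3}
$$

Lemma A.1 shows that there is exactly one solution with $\operatorname{Re}c>0$. Define the *loop gain*

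$$
F(\lambda)=|c|^2\Big\langle\frac{\kappa^2s^2}{2\operatorname{Re}x}\cdot\frac{1-|q|^2}{|1-q|^2}\Big\rangle \tag{4}
$$

and the critical rate

$$
\lambda_*=\sup\big(\{-\delta_0\}\cup\{\operatorname{Re}\lambda:\ \lambda\in\mathbb H,\ F(\lambda)>1\}\big). \tag{5}
$$

Informally, $c$ is the factor by which a token's earlier visits rescale its edit, and $x$ is the total damping of a channel. The gain $F$ measures the energy of the edits provoked by one edit of unit energy.

**Theorem 3.1 (Growth rate on a repeated random passage).** *In the model of Section 2.2,*

$$
\max\Big\{-\delta_0,\ \frac dn\log\rho(\Phi)\Big\}\longrightarrow\lambda_*\qquad\text{in probability.}
$$

By Proposition 2.1, if $\lambda_*<0$ then the state is bounded with probability tending to one. If $\lambda_*>0$, then for almost all values the state grows exponentially, at rate $(\lambda_*+o(1))/d$ per token.

The proof is given in Appendices B and C. We first replace every token by a deterministic diagonal matrix, and then restore the tokens one at a time. The second moments of the resolvent evolve by Gaussian elimination on a nonnegative circulant matrix whose row sums approach $F$. This shows that the normalized squared Frobenius norm of the resolvent has order $1/(1-F)$, and excludes eigenvalues beyond the critical rate.

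A large resolvent need not signal a nearby eigenvalue of a non-normal matrix, so the lower bound needs a separate argument. We resample the last token. If neither product had an eigenvalue near the critical circle, the three-circles theorem would force their characteristic polynomials to agree too closely.

### 3.2 The Instability Window

For identical channels the criterion can be solved.

**Corollary 3.2 (Instability window).** *Suppose that $(\kappa_j,\beta_j,\sigma_j,\delta_j)=(1,\beta,\sigma,\delta)$ for all $j$, and take $\delta_0=\delta$. Put*

$$
\alpha_-=\frac{\beta^2}{s^2},\qquad \alpha_+=\frac{s^2}{\beta^2}\,\frac{\operatorname{artanh}\omega}{\omega},\qquad \omega=\frac{\sigma^2}{\beta(2-\beta)}.
$$

*Then $\lambda_*=g(\alpha)-\delta$, where $g>0$ on $(\alpha_-,\alpha_+)$ and $g=0$ elsewhere. Inside this interval,*

$$
g(\alpha)=\frac{c}{2\beta}\big(2\sigma^2-(2-\beta)s^2c\big),\qquad c=\frac{1-q}{1-(1-\beta)q}, \tag{6}
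$$

*where $q$ is the unique solution in $(0,1)$ of*

$$
\big(1-(1-\beta)q\big)^2\,\frac{\log q^{-2}}{1-q^2}=\alpha s^2. \tag{7}
$$

*The peak rate is*

$$
\max_\alpha g(\alpha)=\frac{\sigma^4}{2\beta(2-\beta)s^2}. \tag{8}
$$

Appendix A.2 contains the proof. Outside the window, any fixed $\delta>0$ keeps the state bounded. Inside it, the threshold is $\delta=g(\alpha)$. Stability is therefore not monotone in the passage length, even though the distribution of a single transition does not depend on that length.

The window always contains $\alpha=1$. As $\sigma\to0$, erasure becomes symmetric and the window shrinks to this point, with width of order $\sigma^2$ and height of order $\sigma^4$.

## 4 Stabilization by Decay

### 4.1 Stability Guarantees

The period of an input is not known in advance. *How much decay protects a head at every ratio $n/d$?* Define

$$
\delta_j^{\rm cr}=\frac{\kappa_j\sigma_j^4}{2(2-\mu)\beta_js_j^2}. \tag{9}
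$$

**Proposition 4.1 (Channel-wise decay floor).** *Suppose that $\delta_j\ge\delta_j^{\rm cr}+\eta$ for all $j$ and a fixed $\eta>0$. Then, for every $\alpha$, the state is bounded with probability tending to one. For identical channels, no smaller threshold has this property.*

*Proof.* We may take $\delta_0=\eta$. Put $r=\operatorname{Re}c$ and

$$
\Pi=\frac{1-|q|^2}{|1-q|^2}=1+2\operatorname{Re}\frac q{1-q}>0.
$$

The real part of (3) gives

$$
|c|^2\langle\kappa\beta\,\Pi\rangle=2r-(2-\mu)|c|^2\le2r-(2-\mu)r^2. \tag{10}
$$

By (4), $F$ is the integral of $\kappa s^2/(2\beta\operatorname{Re}x)$ against the weight $|c|^2\kappa\beta\,\Pi$. If $F(\lambda)>1$, some channel type in the support of the limit law therefore satisfies

$$
\operatorname{Re}\lambda+\delta+\kappa\beta r<\frac{\kappa s^2}{2\beta}\big(2r-(2-\mu)r^2\big).
$$

Subtracting $\kappa\beta r$ and maximizing over $r$ gives

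$$
\operatorname{Re}\lambda+\delta<\frac\kappa{2\beta}\big(2\sigma^2r-(2-\mu)s^2r^2\big)\le\delta^{\rm cr}.
$$

This contradicts $\operatorname{Re}\lambda>-\eta$. Hence $\lambda_*=-\eta$, and Theorem 3.1 applies. For identical channels $\mu=\beta$, so (9) equals the peak rate (8). ∎

**Corollary 4.2 (A floor that needs no gate statistics).** *If the mean log-decay $\delta_j/d$ of each channel is at least $\frac12\mathbb Ek_{t,j}^2$, then for every $\alpha$ the state is bounded with probability tending to one. The constant $\frac12$ cannot be replaced by any constant below $\frac14$.*

*Proof.* Since $\sigma_j^2\le s_j^2$, $\sigma_j^2\le\beta_j(1-\beta_j)$ and $\mu\le1$, we have $\delta_j^{\rm cr}\le\kappa_j(1-\beta_j)/2$. Proposition 4.1 applies with $\eta=L^{-3}/2$. For Bernoulli gates of mean $\beta$, (8) equals $(1-\beta)^2/(2(2-\beta))$, which tends to $\frac14$ as $\beta\to0$. ∎

### 4.2 Comparison with Per-Step Clipping

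For identical channels, the single-step formula of Zhang et al. (2026, Theorem 3.1) gives

$$
\|A_t\|\to\tfrac12\Big(s+\sqrt{(2-\beta)^2+\sigma^2}\Big)>1.
$$

D-Clip caps each decay factor at $1/\|A_t\|$, so it imposes a constant log-decay per token. The floor (9) is smaller by a factor of order $d$.

Table 1 evaluates the limit formulas at $d=128$. A horizon is the number of tokens over which decay alone reduces the state by a factor $e$.

**Table 1.** Limit formulas evaluated at $d=128$. These are not measurements.

| Gate law | Window for $n$ | Peak of $g$ | Peak growth over 65,536 tokens, no decay | Horizon at the floor | Horizon under D-Clip |
|---|---|---|---|---|---|
| Uniform on $[0,1]$ | 96–171 | $1/72$ | $10^{3.1}$ | 9,216 | 19.6 |
| Bernoulli$(1/2)$ | 64–266 | $1/12$ | $10^{18.5}$ | 1,536 | 7.4 |
| Bernoulli$(1/4)$ | 32–547 | $9/56$ | $10^{35.7}$ | 796 | 7.1 |

The guarantees differ in scope. D-Clip and KDA+ prevent amplification on every input, while the floor protects against typical passages from the model.

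## 5 Related Work

### 5.1 Stability of Delta-Rule Models

Zhang et al. (2026) computed the gain of one GDN-2 erasure, built an exploding sequence of period two, and proposed KDA+. Wang (2026) built exploding periodic sequences for query-driven erasure from coherently aligned queries, and gave an exact one-step test. Urumbekov (2026) projects the erase gate onto a non-expansive set characterized by J. Su, and reviews D-Clip and $\beta$-Guard. These results construct special inputs or constrain each step. Theorem 3.1 determines the growth of a typical product.

A repeated passage without decay is also a cyclic Kaczmarz iteration with a mismatched adjoint. Lorenz et al. (2018) give convergence conditions for its randomized version.

### 5.2 Non-Hermitian Random Matrices

Akemann et al. (2021) showed that the spectrum of a product of two correlated rectangular Gaussian matrices fills a shifted ellipse. For small gates $\Phi\approx I-\sum_tk_ta_t^\top$, and our window reduces to $\beta^2/s^2<\alpha<s^2/\beta^2$, the range in which that ellipse contains the origin. Their result suggested our question.

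The left side of (7) is a relative of the function with which Driver, Hall and Kemp (2022) describe the Brown measure of free multiplicative Brownian motion. Driver et al. (2025) prove eigenvalue convergence for matrix random walks with bi-invariant steps. Brailovskaya et al. (2025) prove convergence of the spectrum for Brownian motions on $\mathrm{GL}(N,\mathbb C)$. Our steps have rank one and no rotational invariance, and they are interleaved with non-scalar decay.

Following a resolvent along a characteristic is an established method (von Soosten and Warzel, 2019), which Henheik and Knowles (2026) apply to a jump process. Bordenave et al. (2022) used the reciprocal characteristic polynomial to control a spectral radius. We have not seen the elimination and resampling arguments of Appendices B and C elsewhere.

## 6 Conclusion

GDN-2 can explode without any designed alignment between tokens. For identical channels, a repeated random passage produces growth exactly inside a window around $n=d$. For heterogeneous channels, a scalar criterion gives the rate, and decay of order $1/d$ removes the instability.

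The results are asymptotic and assume sign-symmetric keys, slow decay and exact repetition. The model omits the SiLU activation and the short convolution of the full architecture. We ran no experiments and do not claim that this mechanism caused the reported training failures. It does suggest a test: feed a trained head periodic inputs and vary the period through the key dimension.

# Appendix

## A Analysis of the Loop Gain

### A.1 The Fixed Point

Let $\alpha_d=n/d$. Define $c_d$, $x_j$ and $q_j$ by (3), with $\alpha_d$ in place of $\alpha$ and the average over the $d$ channels in place of $\langle\cdot\rangle$. Put

$$
F_d(\lambda)=\frac{|c_d|^2}{d^2}\sum_{u=1}^n\sum_{j=1}^d\frac{\kappa_j^2s_j^2\,e^{-2u\operatorname{Re}x_j/d}}{|1-q_j|^2}. \tag{11}
$$

**Lemma A.1.** *For $\lambda\in\mathbb H$, equation (3) has a unique solution with $\operatorname{Re}c>0$. This solution is analytic in $\lambda$ and satisfies $\operatorname{Re}(1/c)\ge\frac12$. The same holds for $c_d$, and $c_d\to c$ and $F_d\to F$ locally uniformly. Moreover, $F$ has period $2\pi\mathrm i/\alpha$, the rate $\lambda_*$ is finite, and $F(\lambda)<1$ whenever $\operatorname{Re}\lambda>\lambda_*$.*

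*Proof.* Let $h(c)$ be the right side of the first equation in (3). For $\operatorname{Re}c\ge0$ we have $|q|\le e^{-\alpha(\operatorname{Re}\lambda+\delta_0)}<1$. Hence $h$ is bounded and $\operatorname{Re}h\ge1-\mu/2\ge\frac12$. Thus $1/h$ takes values in a compact subset of the open right half-plane, locally uniformly in $\lambda$.

Choose a closed disc in that half-plane containing this set in its interior. By Rouché's theorem, $c-1/h(c)$ has exactly one zero in the disc, and it is simple. This gives existence, uniqueness and analyticity. Uniqueness gives periodicity.

The same argument applies at finite $d$, with a compact set independent of $d$. The channel parameters lie in a compact set, so the averages converge locally uniformly in $(\lambda,c)$. Uniqueness then gives $c_d\to c$ locally uniformly. Formula (11) is a Riemann sum for

$$
F(\lambda)=\int_0^\alpha\Big\langle\Big|\frac{c\,\kappa s\,e^{-ux}}{1-q}\Big|^2\Big\rangle\,du,
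$$

so $F_d\to F$ locally uniformly.

This representation also shows that $F$ is subharmonic. By (4), $F\to0$ uniformly as $\operatorname{Re}\lambda\to\infty$, so $\lambda_*<\infty$. On $\operatorname{Re}\lambda>\lambda_*$ we have $F\le1$, and the strong maximum principle excludes equality. ∎

### A.2 Proof of Corollary 3.2

After shifting $\lambda$, we may take $\delta=\delta_0=0$. Write $\bar\beta=1-\beta$. Equations (3) and (4) become

$$
c=c(q):=1-\frac{\beta q}{1-\bar\beta q},\qquad F=\frac{\alpha s^2}{T(q)},\qquad T(q)=|1-\bar\beta q|^2\frac{\log|q|^{-2}}{1-|q|^2}.
$$

Since $(1-t^2)/\log t^{-2}=\int_0^1t^{2u}\,du$, the function $T$ decreases strictly from $\infty$ to $\beta^2$ on $(0,1)$. Also $T(q)\ge T(|q|)$. If $\alpha\le\alpha_-$, then $F<1$ everywhere and $\lambda_*=0$.

Suppose that $\alpha>\alpha_-$, and let $q_*$ solve (7). Put

$$
\phi(t)=\alpha^{-1}\log(1/t)-\beta c(t).
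$$

The function $1-c(q)$ has nonnegative Taylor coefficients. Therefore $\phi$ is convex in $\log t$, and $\operatorname{Re}\lambda\le\phi(|q|)$. If $F(\lambda)>1$, then $q_*<|q|<1$, and convexity gives

$$
\operatorname{Re}\lambda\le\max\{\phi(q_*),\phi(1)\}=\max\{\phi(q_*),0\}.
$$

Conversely, suppose that $\phi(q_*)>0$. For $t$ slightly above $q_*$, the point $\lambda=\phi(t)$ lies in $\mathbb H$. Its solution of (3) is $c(t)>0$, with $q=t$, so $F(\lambda)>1$. We conclude that $\lambda_*=\max\{\phi(q_*),0\}$.

At $q=q_*$, put $\Pi=(1+q)/(1-q)$ and $x=\alpha^{-1}\log(1/q)$. Equation (7) reads $x=c^2s^2\Pi/2$, and the formula for $c$ reads $\beta c\,\Pi=2-(2-\beta)c$. Hence $\phi(q_*)=x-\beta c$ is the expression (6).

As $\alpha$ increases from $\alpha_-$ to $\infty$, the value $c(q_*)$ increases from $0$ to $1$. Expression (6) is positive exactly for

$$
0<c<c_+=\frac{2\sigma^2}{(2-\beta)s^2},
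$$

and $c_+<1$ because $\sigma^2<\beta(2-\beta)$. At $c=c_+$ we have $\Pi=1/\omega$ and $x=\beta c_+$. Since $\Pi=\coth(\alpha x/2)$, this gives $\alpha=2\operatorname{artanh}(\omega)/(\beta c_+)=\alpha_+$. The maximum of (6) occurs at $c_+/2$ and equals (8). ∎

## B Resolvent Estimates

We write $\operatorname{tr}=d^{-1}\operatorname{Tr}$, $\Gamma=\operatorname{Diag}(\kappa_j\beta_j)$ and $\Lambda=d^{1/100}$. Constants $C$ may change from line to line and never depend on $d$. Matrix errors $O(\cdot)$ are measured in spectral norm. An event has *overwhelming probability* if its complement has probability $O(d^{-K})$ for every $K$. Let

$$
\Phi^-=D_nM_{n-1}\cdots M_1,\qquad \Psi^-(w)=(I-w\Phi^-)^{-1}-I,
$$

so that $\Phi=A_n\Phi^-$.

### B.1 Quoted Inequalities

Besides the Azuma–Hoeffding inequality, we use four published results. Here $\xi$ is a standard Gaussian vector.

1. **Hanson–Wright** (Rudelson and Vershynin, 2013). For a real matrix $H$ and $t\ge1$, $\mathbb P(|\xi^\top H\xi-\operatorname{Tr}H|>t\|H\|_F)\le2e^{-t/C}$.
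2. **Carbery–Wright** (2001). For a nonzero real polynomial $f$ of degree at most two, $\mathbb P\big(|f(\xi)|\le t\,(\mathbb Ef(\xi)^2)^{1/2}\big)\le C\sqrt t$.
3. **Convex Poincaré inequality** (Boucheron et al., 2013, Chapter 3). A convex $K$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $K^2$.
4. **Noncommutative Burkholder inequality** (Junge and Xu, 2003). Put $\|Y\|_{(p)}=(\mathbb E\operatorname{tr}|Y|^p)^{1/p}$. For $2\le p<\infty$ and matrix martingale differences $Y_t$ with filtration $\mathcal F_t$,

$$
\Big\|\sum Y_t\Big\|_{(p)}^2\le C_p\bigg(\Big\|\sum\mathbb E[Y_tY_t^*|\mathcal F_{t-1}]\Big\|_{(p/2)}+\Big\|\sum\mathbb E[Y_t^*Y_t|\mathcal F_{t-1}]\Big\|_{(p/2)}+\Big(\sum\|Y_t\|_{(p)}^p\Big)^{2/p}\bigg).
$$

### B.2 Basic Estimates

**Lemma B.1.** *Let $k$ and $a=b\odot k$ belong to one token, and let $H$ be a deterministic complex matrix. The following estimates hold uniformly in $H$.*

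*(a) For $u,u'\in\{k,a\}$, with overwhelming probability,*

$$
|u^\top Hu'-\mathbb E\,u^\top Hu'|\le(\log d)^2\|H\|_F/d.
$$

*(b) If $\|H\|\le2\Lambda$ and $\|H\|_F^2\ge d$, then uniformly in $y\in\mathbb C$ and $t>0$,*

$$
\mathbb P\big(|a^\top Hk-y|\le t\|H\|_F/d\big)\le C\sqrt t+o(1).
$$

*(c) With overwhelming probability, $\|\Phi^-\|\le C$.*

*Proof.* (a) Write $u^\top Hu'$ as a quadratic form in $\xi$ divided by $\xi^\top\Sigma\xi$, and put $t=(\log d)^{3/2}$. Apply Hanson–Wright conditionally on $b$, and then Hoeffding's inequality to the resulting trace. With overwhelming probability, the numerator is within $Ct\|H\|_F$ of its mean, and this mean is $O(\sqrt d\,\|H\|_F)$. The denominator is $(1+O(t/\sqrt d))\operatorname{Tr}\Sigma$.

The ratio is therefore within $Ct\|H\|_F/d$ of a deterministic number. Since $|u^\top Hu'|\le\|H\|_F$ always, the same is true of its mean.

(b) By passing to the real or imaginary part with the larger Frobenius norm, we may take $H$ and $y$ real, at the cost of constants. Put $B=\operatorname{Diag}(b)$ and

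$$
\varphi(b)=\big\|\tfrac12(BH+H^\top B)-yI\big\|_F.
$$

The symmetric part of a rank-one matrix has at least half its squared Frobenius norm. Independence of the $b_j$ therefore gives $\mathbb E\varphi^2\ge\|H\|_F^2/(2L)$. The function $\varphi$ is convex and $\|H\|$-Lipschitz, so $\operatorname{Var}\varphi\le4\Lambda^2=o(\|H\|_F^2)$. Thus $\varphi\ge\|H\|_F/C$ with probability $1-o(1)$.

Given such a $b$, the polynomial $f(\xi)=\xi^\top\Sigma^{1/2}(BH-yI)\Sigma^{1/2}\xi$ has variance at least $2\varphi^2/L^2$. The event in (b) implies $|f(\xi)|\le2Lt\|H\|_F$ unless $\xi^\top\Sigma\xi>2Ld$, which has probability $o(1)$. Carbery–Wright completes the proof.

(c) For a unit vector $y$,

$$
\|Ay\|^2=1-(k^\top y)^2+\big(k^\top(y-b\odot y)\big)^2.
$$

For $\|y'\|\le1$, the variable $|k^\top y'|$ is bounded by $L$ times the modulus of a coordinate of a uniform unit vector. Hence $\mathbb E\exp(p(k^\top y')^2)\le2$ for $p=d/C$. It follows that $\mathbb E\|Ay\|^{2p}\le2$, and so $\mathbb E\|\Phi^-y\|^{2p}\le2^n$. Apply Markov's inequality on a $\frac12$-net of the sphere with at most $5^d$ points. ∎

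### B.3 The Resolvent up to the Critical Curve

**Proposition B.2.** *For every compact $\mathcal C\subset\mathbb H$ there are $\theta\in(0,1/100)$ and $C$ with the following property. Let $d$ be large, let $\lambda\in\mathcal C$ satisfy $\varepsilon:=1-F_d(\lambda)\ge d^{-\theta}$, and put $w=e^{-\alpha_d\lambda}$. With probability at least $1-d^{-10}$, the matrix $\Psi^-=\Psi^-(w)$ exists and*

$$
\|\Psi^-\|\le2\Lambda,\qquad
\Big|1+\operatorname{tr}\Gamma\Psi^--\frac1{c_d}\Big|\le2d^{-1/4},\qquad
\frac d{C\varepsilon}\le\|\Psi^-\|_F^2\le\frac{Cd}\varepsilon. \tag{12}
$$

*Proof.* Write $c=c_d(\lambda)$. Its modulus is bounded above and below on $\mathcal C$. No constant below depends on $\theta$, which is chosen last.

**Step 1: Interpolation.** Put $U=\operatorname{Diag}(e^{-x_j/d})$ and

$$
X_i=e^{-i\lambda/d}\,U^{n-i}M_i\cdots M_1,\qquad G_i=(I-X_i)^{-1},\qquad\Psi_i=G_i-I=X_iG_i.
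$$

Then $X_0=\operatorname{Diag}(q_j)$, so the fixed-point equation says that $1+\operatorname{tr}\Gamma\Psi_0=1/c$. Diagonal matrices commute, so

$$
X_i=(I-\hat k_i\hat a_i^\top)E_iX_{i-1},
$$

where

$$
\hat k_i=U^{n-i}k_i,\qquad\hat a_i=U^{i-n}a_i,\qquad E_i=\exp\big((c\Gamma+\mathbb E\Delta_i-\Delta_i)/d\big).
$$

By (2), $\mathbb E\,\hat k_i\hat a_i^\top=\Gamma/d$, $\ \mathbb E\,\hat k_i\hat k_i^*=P_i/d$ and $\mathbb E\,\overline{\hat a_i}\,\hat a_i^\top=N_i/d$, with

$$
P_i=|U|^{2(n-i)}\operatorname{Diag}(\kappa_j),\qquad N_i=|U|^{2(i-n)}\operatorname{Diag}(\kappa_js_j^2).
$$

All $P_i$ and $N_i$ lie between $I/C$ and $CI$, and $\|\hat k_i\|,\|\hat a_i\|\le C$. Let $\tilde G_i=(I-E_iX_{i-1})^{-1}$ and $\tilde\Psi_i=\tilde G_i-I$. Since $E_nX_{n-1}=w\Phi^-$, we have $\tilde\Psi_n=\Psi^-$.

**Step 2: Stopping.** Put

$$
\chi_i=\operatorname{tr}\Psi_i\Psi_i^*,\qquad\zeta_i=\operatorname{tr}\Gamma(\Psi_i-\Psi_0),\qquad h_i=\Big(\varepsilon+\frac{n-i}d\Big)^{-1}.
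$$

Then

$$
\frac1C\le h_i\le d^\theta,\qquad\frac1d\sum_{i<n}h_i\le\log\Big(1+\frac{\alpha_d}\varepsilon\Big)\le\theta\log d+C. \tag{13}
$$

Call time $i$ *regular* if $G_i$ exists and

$$
\|\Psi_i\|\le\Lambda,\qquad|\zeta_i|\le d^{-1/4},\qquad h_i/C_0\le\chi_i\le C_0h_i. \tag{14}
$$

The constant $C_0$ is fixed in Step 5, large enough that time $0$ is regular.

If time $i-1$ is regular, a Neumann series shows that $\tilde G_i$ exists. The identity $\tilde\Psi_i-\Psi_{i-1}=\tilde G_i(E_i-I)\Psi_{i-1}$ then gives $\|\tilde\Psi_i-\Psi_{i-1}\|\le C\Lambda^2/d$ and

$$
\tilde\Psi_i-\Psi_{i-1}=\frac cd\tilde G_i\Gamma\tilde\Psi_i+J_i+O(\Lambda^3d^{-2}),\qquad
J_i=\frac1dG_{i-1}(\mathbb E\Delta_i-\Delta_i)\Psi_{i-1}. \tag{15}
$$

Let $\mathbb E_i$ denote expectation over $(k_i,b_i)$ alone. Call step $i$ *good* if each of the forms

$$
\hat a_i^\top\tilde\Psi_i\hat k_i,\qquad
\hat k_i^*\tilde G_i^*N\tilde G_i\hat k_i,\qquad
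\hat a_i^\top\tilde\Psi_iP\tilde\Psi_i^*\overline{\hat a_i} \tag{16}
$$

is within $\Lambda^3d^{-1/2}$ of its $\mathbb E_i$-mean, for all $N\in\{I,N_1,\dots,N_n\}$ and $P\in\{I,P_1,\dots,P_n\}$. Call step $i$ *active* if all earlier times are regular and all earlier steps are good. By Lemma B.1(a), an active step is good with overwhelming conditional probability.

**Step 3: Martingale decomposition.** At an active step put

$$
V_i=\tilde G_i\hat k_i\hat a_i^\top\tilde\Psi_i,\qquad\nu_i=|\zeta_{i-1}|+\Lambda^3d^{-1/2}\le2d^{-1/4}.
$$

If the step is good, then $c_i=(1+\hat a_i^\top\tilde\Psi_i\hat k_i)^{-1}$ satisfies $|c_i-c|\le C\nu_i$. The Sherman–Morrison formula then shows that $G_i$ exists and $\Psi_i-\tilde\Psi_i=-c_iV_i$.

Let $Z_i=-c_iV_i$ at an active good step, and $Z_i=0$ otherwise. Set $J_i=0$ at inactive steps. Then

$$
Y_i=Z_i-\mathbb E_iZ_i+J_i
$$

is a martingale difference for the filtration $\mathcal F_i$ generated by the first $i$ tokens.

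At an active step, Cauchy–Schwarz and the covariance bounds show that

$$
T_i=\mathbb E_i\big[(c_i-c)\mathbf 1_{\rm good}\,\hat k_i\hat a_i^\top\big]
$$

has norm at most $C\nu_i/d$. Since $\|V_i\|\le C\Lambda^2$ always, the bad event contributes a negligible error, and

$$
\mathbb E_iZ_i=-\frac cd\tilde G_i\Gamma\tilde\Psi_i-\tilde G_iT_i\tilde\Psi_i+O(d^{-2}).
$$

The first term cancels the first term of (15). At an active good step we obtain

$$
\Psi_i-\Psi_{i-1}=Y_i+R_i,\qquad\|R_i\|\le C\Lambda^2d^{-5/4},\qquad|\operatorname{tr}\Gamma R_i|\le\frac{Ch_{i-1}\nu_i}d. \tag{17}
$$

The last bound uses $\|\tilde G_i\|_F\|\tilde\Psi_i\|_F\le Cd\,h_{i-1}$.

We next verify the three bounds in (14) after every active good step $i\le n-1$.

**Step 4: The trace.** The matrix $Z_t$ has rank at most one, so $|\operatorname{tr}\Gamma Y_t|\le C\Lambda^2/d$. By Azuma's inequality and (17), with overwhelming probability,

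$$
|\zeta_i|\le\Lambda^3d^{-1/2}+\frac Cd\sum_{t<i}h_t\big(|\zeta_t|+\Lambda^3d^{-1/2}\big).
$$

The discrete Gronwall inequality and (13) give $|\zeta_i|\le C\Lambda^3d^{-1/2+C\theta}$. This is at most $d^{-1/4}$ when $\theta$ is small.

**Step 5: The Frobenius norm.** Take $N$ and $P$ as in (16), and let $H_t$ be either $G_t$ or $\Psi_t$. Put $f_t=\operatorname{tr}(NH_tPH_t^*)$, and expand $f_t-f_{t-1}$ in $H_t-H_{t-1}$.

By (17), the linear term is a martingale difference of size $O(\Lambda^3/d)$, plus an error $O(\Lambda^3d^{-5/4})$. For the quadratic term, use $H_t-H_{t-1}=-c_tV_t+O(\Lambda^2/d)$. Since $V_t$ has rank one, this term equals

$$
\frac{|c|^2}d\big(\hat k_t^*\tilde G_t^*N\tilde G_t\hat k_t\big)\big(\hat a_t^\top\tilde\Psi_tP\tilde\Psi_t^*\overline{\hat a_t}\big)+O(\Lambda^4d^{-5/4}).
$$

Replace the two forms by their means, sum over $t$, and apply Azuma's inequality. With overwhelming probability, for all the $O(n^2)$ choices of $N$, $P$ and $H$,

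$$
f_i=f_0+\frac{|c|^2}d\sum_{t=1}^i\operatorname{tr}(NG_{t-1}P_tG_{t-1}^*)\operatorname{tr}(N_t\Psi_{t-1}P\Psi_{t-1}^*)+O(d^{-1/5}). \tag{18}
$$

For token indices $1\le l,u\le n$, define the nonnegative kernel

$$
K_i(l,u)=\frac{|c|^2}d\times\begin{cases}\operatorname{tr}(N_lG_iP_uG_i^*),&l>u,\\ \operatorname{tr}(N_l\Psi_iP_u\Psi_i^*),&l\le u.\end{cases}
$$

For $l,u>i$, equation (18) reads

$$
K_i(l,u)=K_0(l,u)+\sum_{t=1}^iK_{t-1}(l,t)K_{t-1}(t,u)+O(d^{-6/5}). \tag{19}
$$

At time zero all matrices are diagonal, and $\Psi_0=U^nG_0$. The power of $|U|^2$ in $K_0(l,u)$ is therefore $l-u$ for $u<l$, and $n+l-u$ for $u\ge l$. These exponents run through $1,\dots,n$. By (11), every row of $K_0$ sums to $F_d=1-\varepsilon$.

For $l>i$, put

$$
e_i(l)=1-\sum_{u>i}K_i(l,u),\qquad y_i(l)=\operatorname{tr}(N_l\Psi_i\Psi_i^*).
$$

Sum (19) over $u>i$, and add (19) at time $u-1$ for each $u\le i$. This gives

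$$
1-e_i(l)+\sum_{t\le i}K_{t-1}(l,t)=1-\varepsilon+\sum_{t\le i}K_{t-1}(l,t)\sum_{u>t}K_{t-1}(t,u)+O(d^{-1/5}).
$$

The inner sum is $1-e_{t-1}(t)-K_{t-1}(t,t)$, and every entry of $K_{t-1}$ is $O(\Lambda^2/d)$. Rearranging gives the first line below. The second line is (18) with $P=I$.

$$
\begin{aligned}
e_i(l)&=\varepsilon+O(d^{-1/5})+\sum_{t\le i}K_{t-1}(l,t)\,e_{t-1}(t),\\
y_i(l)&=y_0(l)+O(d^{-1/5})+\sum_{t\le i}K_{t-1}(l,t)\,y_{t-1}(t).
\end{aligned} \tag{20}
$$

The two recursions have the same nonnegative coefficients. Also $y_0(l)\asymp1$ and $d^{-1/5}=o(\varepsilon)$. Induction therefore gives

$$
\frac{\varepsilon}{C_1}\,y_i(l)\le e_i(l)\le C_1\varepsilon\,y_i(l)
$$

for large $d$, with $C_1$ independent of $C_0$.

Take $l=i+1$. Then $y_i(l)\asymp\chi_i$, and $K_i(l,u)\asymp\chi_i/d$ for all $u>i$. Hence

$$
1=e_i(l)+\sum_{u>i}K_i(l,u)\asymp\Big(\varepsilon+\frac{n-i}d\Big)\chi_i.
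$$

The implied constants do not depend on $C_0$. Choosing $C_0$ larger than them proves the last bound in (14).

**Step 6: The spectral norm.** Let $W_i=\sum_{t\le i}Y_t$. At an active step $t$, (17) shows that $\tilde G_t$ and $\tilde\Psi_t$ both equal $W_{t-1}+O(1)$. If the step is good, then $\|\tilde G_t\hat k_t\|^2$ and $\|\hat a_t^\top\tilde\Psi_t\|^2$ are at most $Ch_{t-1}$. Consequently, at an active step,

$$
\|Z_t\|\le Cd^\theta,\qquad
\mathbb E_tZ_tZ_t^*\preceq\frac{Ch_{t-1}}d\tilde G_t\tilde G_t^*,\qquad
\mathbb E_tZ_t^*Z_t\preceq\frac{Ch_{t-1}}d\tilde\Psi_t^*\tilde\Psi_t.
$$

Together with $\|J_t\|\le C\Lambda^2/d$, these bounds give

$$
\mathbb E[Y_tY_t^*|\mathcal F_{t-1}]\preceq\frac{Ch_{t-1}}d\big(I+W_{t-1}W_{t-1}^*\big),
$$

and the corresponding bound for $Y_t^*Y_t$. Both also hold at inactive steps, where $Y_t=0$.

Fix $p=4000$. Since $Z_t$ has rank at most one, $\|Y_t\|_{(p)}^p\le Cd^{p\theta-1}$. The Burkholder inequality yields

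$$
\|W_i\|_{(p)}^2\le Cd^{2\theta}+\frac Cd\sum_{t<i}h_t\big(1+\|W_t\|_{(p)}^2\big).
$$

By Gronwall's inequality and (13), $\|W_i\|_{(p)}\le Cd^{C\theta}\le Cd^{1/200}$ when $\theta$ is small. Markov's inequality gives

$$
\mathbb P(\|W_i\|>\Lambda/2)\le d\,\big(2\|W_i\|_{(p)}/\Lambda\big)^p\le Cd^{-19}.
$$

Outside this event, $\Psi_i=W_i+O(1)$ has norm at most $\Lambda$.

**Step 7: Conclusion.** The exceptional events above have total probability below $d^{-10}$. Outside them, every active step is good, and every active step $i\le n-1$ ends at a regular time. By induction, time $n-1$ is regular. Since $h_{n-1}\asymp1/\varepsilon$ and $\Psi^-=\Psi_{n-1}+O(\Lambda^2/d)$, the bounds (12) follow. ∎

## C Proof of Theorem 3.1

Write $\hat\lambda=\alpha_d^{-1}\log\rho(\Phi)$. Wherever $\Psi^-(w)$ exists, the matrix determinant lemma gives

$$
f(w):=\frac{\det(I-w\Phi)}{\det(I-w\Phi^-)}=1+a_n^\top\Psi^-(w)k_n. \tag{21}
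$$

Its conditional mean given $\Phi^-$ is $f_0(w)=1+\operatorname{tr}\Gamma\Psi^-(w)$.

### C.1 Upper Bound

Fix $\eta>0$ and put $r_1=e^{-\alpha_d(\lambda_*+\eta)}$. We claim that, with probability tending to one, $\Psi^-(w)$ exists for every $|w|\le r_1$ and

$$
|f_0(w)|\ge\tfrac13,\qquad|f(w)-f_0(w)|\le d^{-1/2}(\log d)^3. \tag{22}
$$

By Lemma B.1(c), we may assume that $\|\Phi^-\|\le C$. On a sufficiently small fixed disc around zero we then have $\|\Psi^-\|\le\frac12$, and hence $|f_0|\ge\frac12$.

The remaining annulus is covered by $w=e^{-\alpha_d\lambda}$, with $\lambda$ in a fixed compact subset of $\{\operatorname{Re}\lambda\ge\lambda_*+\eta\}$. By Lemma A.1, $1-F_d$ is bounded below by a positive constant there.

Take a $1/d$-net of the disc $|w|\le r_1$ with $O(d^2)$ points, and apply Proposition B.2 to those in the annulus. At every net point we obtain

$$
\|\Psi^-\|\le2\Lambda,\qquad\|\Psi^-\|_F^2\le Cd,\qquad|f_0|\ge\tfrac12-o(1).
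$$

Lemma B.1(a), applied conditionally on $\Phi^-$, gives $|f-f_0|\le Cd^{-1/2}(\log d)^2$ at these points. Within distance $1/d$ of a net point, a Neumann series shows that $\Psi^-$ exists and changes by $O(\Lambda^2/d)$. This proves (22).

By (21) and (22), $\det(I-w\Phi)$ has no zero in $|w|\le r_1$. Thus $\hat\lambda<\lambda_*+\eta$ with probability tending to one.

### C.2 Lower Bound

There is nothing more to prove if $\lambda_*=-\delta_0$. Otherwise, fix $0<\gamma<(\lambda_*+\delta_0)/2$. We show that $\mathbb P(\hat\lambda\le\lambda_*-2\gamma)\to0$.

**A nearly critical point.** Let $\theta$ be given by Proposition B.2 for

$$
\mathcal C=\{|\operatorname{Re}\lambda-\lambda_*|\le\gamma,\ |\operatorname{Im}\lambda|\le\pi/\alpha\},
$$

and put $\eta=\theta\gamma/15$. By (5) and periodicity, $\mathcal C$ contains a point with $F>1$ and real part in $(\lambda_*-\eta,\lambda_*]$. The point with the same imaginary part and real part $\lambda_*+\eta$ has $F<1$.

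For large $d$, the intermediate value theorem therefore gives $\lambda_d\in\mathcal C$ such that

$$
|\operatorname{Re}\lambda_d-\lambda_*|\le\eta,\qquad F_d(\lambda_d)=1-d^{-\theta}.
$$

Put $w_d=e^{-\alpha_d\lambda_d}$.

**Resampling.** Let $\Phi'$ and $f'$ be obtained by replacing $(k_n,b_n)$ with an independent copy. By Proposition B.2, with probability tending to one,

$$
\|\Psi^-(w_d)\|\le2\Lambda,\qquad\frac{\|\Psi^-(w_d)\|_F}d\asymp d^{-1/2+\theta/2},\qquad|f_0(w_d)|\le C.
$$

Lemma B.1(a) then gives $|f'(w_d)|\le C$. Apply Lemma B.1(b) conditionally on $\Phi^-$ and on the new copy. It shows that, with probability tending to one,

$$
|f(w_d)-f'(w_d)|>d^{-1/2+\theta/4}. \tag{23}
$$

**Three circles.** Let $\mathcal E$ be the event that both $\rho(\Phi)$ and $\rho(\Phi')$ are at most $e^{\alpha_d(\lambda_*-2\gamma)}$. On $\mathcal E$, the function

$$
\ell(w)=\log\det(I-w\Phi)-\log\det(I-w\Phi'),\qquad\ell(0)=0,
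$$

is analytic on $|w|\le r_2:=e^{-\alpha_d(\lambda_*-\gamma)}$. There every eigenvalue of $w\Phi$ and $w\Phi'$ has modulus at most $e^{-\alpha_d\gamma}$, so $|\ell|\le Cd$.

With probability tending to one, (22) holds for both $f$ and $f'$. On $|w|\le r_1$ we then have $e^\ell=f/f'=1+O(d^{-1/2}(\log d)^3)$. Since $\ell$ is continuous and $\ell(0)=0$, it follows that $|\ell|\le Cd^{-1/2}(\log d)^3$ on that disc.

The point $w_d$ satisfies

$$
0\le\frac{\log(|w_d|/r_1)}{\log(r_2/r_1)}\le\frac{2\eta}\gamma.
$$

Hadamard's three-circles theorem gives

$$
|\ell(w_d)|\le Cd^{-1/2+3\eta/\gamma}(\log d)^3=Cd^{-1/2+\theta/5}(\log d)^3.
$$

Because $f-f'=f'(e^\ell-1)$ at $w_d$, this contradicts (23) for large $d$. Hence $\mathbb P(\mathcal E)\to0$.

Finally, $\Phi$ and $\Phi'$ are independent and identically distributed given $\Phi^-$. Jensen's inequality gives

$$
\mathbb P(\hat\lambda\le\lambda_*-2\gamma)^2\le\mathbb E\Big[\mathbb P\big(\hat\lambda\le\lambda_*-2\gamma\,\big|\,\Phi^-\big)^2\Big]=\mathbb P(\mathcal E)\longrightarrow0.
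$$

Since $\gamma$ can be arbitrarily small, this and Appendix C.1 prove Theorem 3.1. ∎
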